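\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\prs}{\Pr\nolimits^*}
\newcommand{\dbeta}{\mathrm{Beta}}
\newcommand{\dbin}{\mathrm{Bin}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\saw}{\mathrm{saw}}

\title{Second order accurate bootstrap $t$ intervals\\ for every distribution with finite kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

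\begin{abstract}
The bootstrap $t$ with Beta$(1/2,3/2)$ weights is known to meet the moment
criteria for second order accuracy. The theory behind those criteria uses
twelve moments of the data, and it needs a Cram\'er condition that excludes counts.
This article removes the Cram\'er condition and gives a finite sample bound.
If the residuals are first multiplied by a fixed linear ramp, then the one-sided
coverage error for the mean is at most $C(\kappa+3)/n$ for every distribution
with kurtosis $\kappa$, every sample size $n$ and every number of resamples that is
compatible with the level, including infinity. The constant $C$ does not depend on the
data distribution. The weights need only be positive, with mean, variance and skewness one and a
finite fourth moment. The rate is minimax in both $n$ and $\kappa$ among shift
equivariant intervals of the usual width. Nonrandomized intervals that ignore
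the order of the data have worst case error no better than $1/\sqrt n$.
Without the ramp, the beta bootstrap $t$ is second order accurate
under four moments when the number of resamples is fixed, and the
multinomial bootstrap $t$ is not.
\end{abstract}

\section{Introduction}

The problem studied here is to set an approximate confidence interval (ACI)
for a mean from $n$ IID observations. An ACI is called second order accurate
when each of its one-sided coverage errors is $O(1/n)$. The bootstrap $t$ has this
property for smooth distributions with enough moments \citep{hall88}, but its intervals can
be very long, and for discrete data they are sometimes infinite.

\cite{owen25} keeps the intervals finite by using strictly positive weights,
notably ones from the $\dbeta(1/2,3/2)$ distribution. Theorem 1 of that paper
expands the second and third moments of the normalized weights, assuming that the
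unnormalized ones have a negative moment and $6+\epsilon$ positive moments.
It follows that the weights meet the criteria of \cite{hm94} for second order accuracy.
As Owen explains, those criteria were derived under $\e(x^{12})<\infty$, and a Cram\'er condition
such as
\begin{align}\label{eq:cramer}
\limsup_{|s|\to\infty}|\e(e^{\ii sx})|<1
\end{align}
is needed as well. Integer-valued data never satisfy~\eqref{eq:cramer}.
The guarantee is therefore missing in the setting where positive weights help the most.

We obtain a guarantee that needs only a finite kurtosis $\kappa$.
The bootstrap algorithm is unchanged, but before running it we multiply the
residuals by factors that rise linearly with the observation index.
We call this the ramped bootstrap $t$. Its one-sided coverage error is at most
$$C\,\frac{\kappa+3}n$$
for all $n$ and all distributions, whether continuous, lattice or neither.
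The bound holds for the ideal bootstrap, where the interval is a deterministic function
of the data, and also for a finite number of resamples. It holds for all the weights that
Owen's theorem shows to be second order accurate, and for others.
The same proof covers the original method with no ramp, from four moments of the data, provided
that either~\eqref{eq:cramer} holds or the weights have a density and the number of
resamples is fixed. We also show that neither the rate nor the number of moments can be improved.

There is much earlier work for smooth data. \cite{bp03} show that the multinomial bootstrap
approximates the distribution of the $t$ statistic to within $o(n^{-1/2})$ for
non-lattice data with three moments. \cite{guil99} reaches third order accuracy under a
Cram\'er condition, with weights that depend on the data.
\cite{das26} expands the distribution of a self-normalized sum with remainder $O(1/n)$
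from four moments and a Cram\'er condition on $(x,x^2)$. The second order wild bootstrap
results in that paper also use a Cram\'er condition, while the coverage bound there that allows
discrete data is of order $n^{-1/2}$ up to logarithms.

Several authors have smoothed away the effects of a lattice.
\cite{lahiri93} adds noise to the studentized mean and its bootstrap version, and
\cite{korn87} uses the order of the data in place of noise.
\cite{dh13,dh14} use unequal sample sizes or an unequal split of the sample
for lattice data. Our ramp is closest in spirit to those papers and to \cite{ks12}, who show that
for most unit vectors of coefficients a weighted sum of standardized variables is within $C(\kappa+3)/n$ of Gaussian.
The idea that unequal coefficients can replace a Cram\'er condition comes from these sources.
The sums of Klartag and Sodin are not studentized, and their coefficients have both signs,
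so they do not estimate the mean efficiently.
What is new here is a coverage bound of that strength for a bootstrap interval
with unknown variance and skewness.

The rest of the paper is arranged as follows.
Section~\ref{sec:background} defines the intervals.
Section~\ref{sec:properties} states the coverage theorem and an expansion for the
resampling distribution, and describes the cost in length.
Section~\ref{sec:limits} gives three lower bounds.
Section~\ref{sec:discussion} has conclusions.
The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

The data $x_1,\dots,x_n$ are IID from $F$, which has mean $\mu$ and variance
$\sigma^2\in(0,\infty)$, and $n\ge2$. We write $\xi=(x-\mu)/\sigma$, so that the kurtosis is
$\kappa=\e(\xi^4)-3\le\infty$. The $\dnorm(0,1)$ density and distribution function are
$\varphi$ and $\Phi$. Our bounds are in terms of
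\begin{align}\label{eq:delta}
\delta=\e\bigl(\xi^2\min(\xi^2/n,1)\bigr),
\end{align}
which tends to zero as $n\to\infty$ for every such $F$. For $2\le\nu\le4$,
\begin{align}\label{eq:deltabounds}
\frac3{4n}\le\delta\le\min\bigl(1,\,\e(|\xi|^\nu)\,n^{1-\nu/2}\bigr),
\end{align}
because $u\min(u,1)\ge u-1/4$ and $\min(u,1)\le u^{\nu/2-1}$ for $u\ge0$.
In particular $\delta\le(\kappa+3)/n$.

\subsection{The ramp}

For a slope parameter $0\le h\le1/2$, let
$$r_i=1+h\,\frac{2i-n-1}n,\qquad i=1,\dots,n.$$
These factors are equally spaced in $[1-h,1+h]$ and they average to one. Define
\begin{align}\label{eq:ramp}
\hat\mu=\frac1n\sum_{i=1}^nr_ix_i,\qquad
\tilde x_i=\hat\mu+r_i(x_i-\hat\mu)\qquad\text{and}\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n(\tilde x_i-\hat\mu)^2 .
\end{align}
The ramped values $\tilde x_i$ have sample mean $\hat\mu$. They are all equal
only when the $x_i$ are. For $h=0$ they are the original data.
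The studentized mean is $\tilde t=\sqrt n(\hat\mu-\mu)/\hat\sigma$.

\subsection{Weighted bootstrap $t$}

We apply the algorithm of \cite{owen25} to $\tilde x_1,\dots,\tilde x_n$.
It uses IID pseudo-counts $v_1,\dots,v_n$, independent of the data.
We assume throughout that
\begin{align}\label{eq:weights}
v>0,\qquad \e(v)=\e((v-1)^2)=\e((v-1)^3)=1\qquad\text{and}\qquad\e(v^4)<\infty.
\end{align}
The beta bootstrap $t$ has $v\sim4\,\dbeta(1/2,3/2)$. Another example is one plus
the two point variable of \cite{mammen93}. With $w_i=v_i/\sum_jv_j$, let
$$
\hat\mu^*=\sum_{i=1}^nw_i\tilde x_i,\qquad
\hat\sigma^{*2}=\sum_{i=1}^nw_i(\tilde x_i-\hat\mu^*)^2\qquad\text{and}\qquad
t^*=\sqrt n\,\frac{\hat\mu^*-\hat\mu}{\hat\sigma^*}.
$$
We write $\prs$ for probability given the data.

Fix a level $\alpha\in(0,1)$. A number $B$ of resamples is compatible with $\alpha$ if
$k=(B+1)\alpha$ is an integer or if $B=\infty$. For instance, $B=1999$ is compatible with
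$0.025$ and $0.975$. We always take $B$ to be compatible.
For finite $B$, let $t^{(*\alpha)}$ be the $k$'th smallest of $B$ independently
resampled values of $t^*$. For $B=\infty$ it is an $\alpha$ quantile of $t^*$ under $\prs$.
The confidence limit is
$$L_\alpha=\hat\mu-\hat\sigma\,t^{(*\alpha)}/\sqrt n,$$
with $L_\alpha=\hat\mu$ if $\hat\sigma=0$. Its coverage error is $\Pr(L_\alpha\le\mu)-\alpha$,
where the probability is over both the data and the resampling.

The two-sided ACI is $[L_{\alpha_2},L_{\alpha_1}]$ for $\alpha_1<\alpha_2$.
Changing the sign of the data exchanges its two ends, so the one-sided bounds below apply to
each end, and the two-sided error is at most their sum.

\section{Properties of the ramped bootstrap $t$}\label{sec:properties}

\subsection{Second order accuracy}

The main result says that any one of three sources of smoothness is enough.
It can come from the ramp, from the weights or from the data.

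\begin{theorem}\label{thm:main}
Let the pseudo-counts satisfy~\eqref{eq:weights} and let $0<\alpha<1$.
There are constants $A$ and $C$, depending only on $\alpha$ and the distribution of $v$,
such that
\begin{align}\label{eq:main}
\bigl|\Pr(L_\alpha\le\mu)-\alpha\bigr|\le C\delta
\end{align}
holds for all $F$, $n$, $h$ and $B\le\infty$ for which
\begin{compactenum}[\quad\rm(a)]
\item $h^2\ge A\delta\log(1/\delta)$, or
\item $v$ satisfies the Cram\'er condition and $1/B\ge A\delta\log(1/\delta)$.
\end{compactenum}
The bound~\eqref{eq:main} also holds for all $n$, $h$ and $B\le\infty$, with $C$ depending on $F$ too, if
\begin{compactenum}[\quad\rm(a)]
\setcounter{enumi}{2}
\item $F$ satisfies the Cram\'er condition~\eqref{eq:cramer}.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofmain}.
\end{proof}

\begin{corollary}\label{cor:uniform}
Fix $h\in(0,1/2]$. There is a constant $C$, depending only on $h$, $\alpha$ and the distribution of
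$v$, with
$$\bigl|\Pr(L_\alpha\le\mu)-\alpha\bigr|\le C\delta\le C\,\frac{\kappa+3}n$$
for all $F$, all $n\ge2$ and all $B\le\infty$.
The same bound holds for the beta bootstrap $t$ with $h=0$ and $B<\infty$,
with $C$ depending only on $B$ and $\alpha$.
\end{corollary}
\begin{proof}
Condition (a), or (b) for the second claim, holds when $\delta$ is below some
$\delta_0>0$. For larger $\delta$ the error is at most $1\le\delta/\delta_0$.
\end{proof}

Part (c) with $h=0$ is the setting of \cite{owen25}. There we need four
moments of the data in place of twelve, four moments of the weights in place of $6+\epsilon$,
and no negative moment. We bound the coverage error directly, so
the moment expansions of that paper are not needed.

Corollary~\ref{cor:uniform} applies to all seven of Owen's test distributions, including
three that were outside the second order theory.
The error is $O(1/n)$ for the Poisson and geometric distributions. For the $t_{(4)}$
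distribution, $\kappa=\infty$ and~\eqref{eq:delta} gives an error of $O(\log(n)/n)$.

\subsection{The resampling distribution}

When $\hat\sigma>0$, define
$$
a_i=\frac{\tilde x_i-\hat\mu}{\sqrt n\,\hat\sigma},\qquad
\lambda_j=\sum_{i=1}^na_i^j\qquad\text{and}\qquad q(z)=\frac{2z^2+1}6 .
$$
Then $\lambda_1=0$, $\lambda_2=1$ and $\sqrt n\lambda_3$ is the sample skewness of the $\tilde x_i$.
By the Cauchy--Schwarz inequality, $\max(1/n,\lambda_3^2)\le\lambda_4\le1$.
Beta weights give $t^*$ a smooth Edgeworth expansion for every sample, however many ties it has.

\begin{theorem}\label{thm:cond}
Let $v$ satisfy~\eqref{eq:weights} and the Cram\'er condition.
There are constants $C$ and $m$, depending only on the distribution of $v$, such that for
every nonconstant sample and all $z\in\real$,
\begin{align}\label{eq:cond}
R(z):=\bigl|\prs(t^*<z)-\Phi(z)-\lambda_3q(z)\varphi(z)\bigr|\le C(1+|z|)^m\lambda_4 .
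\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofcond}.
\end{proof}

This explains part (b) of Theorem~\ref{thm:main}. For finite $B$, the coverage given the data is a
polynomial in $\prs(t^*<\tilde t\,)$. That representation is from \cite{hall86}; see also
\cite{pk26} on validity for fixed $B$. By~\eqref{eq:cond} the coverage is then nearly
the expectation of a smooth function of sample moments, and such expectations can be expanded without a
Cram\'er condition \citep{gh78}.

\subsection{Interval length}

Because the weights are positive, the ramped intervals always have finite length.
For fixed $h$ and $n\to\infty$, the statistic $t^*$ is asymptotically $\dnorm(0,1)$ and
$\hat\sigma^2\to\sigma^2(1+h^2/3)$ in probability. The ramp therefore
multiplies the asymptotic length by $\sqrt{1+h^2/3}$. This is about $1.04$ for $h=1/2$ and
$1.01$ for $h=1/4$. With $h=\min(1/2,n^{-1/4})$ the factor tends to one, and part (a) still
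gives an $O(1/n)$ error for every $F$ with $\kappa<\infty$.

\section{Limits on accuracy}\label{sec:limits}

\subsection{The minimax rate}

Let $\cf(\nu,\beta)$ contain all $F$ with $\e(|\xi|^\nu)\le\beta$.
By Corollary~\ref{cor:uniform} and~\eqref{eq:deltabounds}, the ramped bootstrap $t$ has error at most
$C\min(1,\beta n^{1-\nu/2})$ over this class. A rare contamination argument, in the manner of
\cite{bs56}, shows that this is the best possible.

\begin{proposition}\label{prop:minimax}
Let $2<\nu\le4$ and $\beta\ge4$. Let $L$ be a confidence limit, possibly randomized, that
increases by $u$ when $u$ is added to every observation. Suppose that
$\Pr(\sqrt n|L-\bar x|\le M)\ge1/2$ for $\dnorm(0,1)$ data. Then
$$\sup_{F\in\cf(\nu,\beta)}\bigl|\Pr(L\le\mu)-\alpha\bigr|\ge c\min(1,\beta n^{1-\nu/2}),$$
where $c>0$ depends only on $M$.
\end{proposition}
\begin{proof}
Put $K=4/\varphi(M+1)$ and $p=\min(1,\beta n^{1-\nu/2})/(n(15K)^4)$.
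Let $F_0=\dnorm(0,1)$ and $F_1=(1-p)F_0+p\,\dnorm(K\sqrt n,1)$, with mean $\mu_1=pK\sqrt n$.
Both have variance at least one. By Minkowski's inequality, both have
$$\e(|x-\mu|^\nu)^{1/\nu}\le3^{1/4}+K\sqrt n\,p^{1/\nu}\le
\frac{14}{15}\beta^{1/\nu}+\frac1{15}\beta^{1/\nu},$$
so they belong to $\cf(\nu,\beta)$.
Now $L-\bar x$ depends on the data only through the residuals $x_i-\bar x$, so under $F_0$ it is
independent of $\sqrt n\bar x\sim\dnorm(0,1)$. Because $\sqrt n\mu_1=npK\le1$,
$$\Pr\nolimits_{F_0}(0<L\le\mu_1)\ge\tfrac12\varphi(M+1)\,npK=2np.$$
The total variation distance between the two sampling distributions is at most $np$. Therefore
$\Pr_{F_1}(L\le\mu_1)-\Pr_{F_0}(L\le0)\ge np$, and one of the two errors is at least $np/2$.
\end{proof}

Our limits $L_\alpha$ meet these conditions for large $n$, since $\sqrt n(\hat\mu-\bar x)$,
$\hat\sigma$ and $t^{(*\alpha)}$ are all $O_p(1)$.
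Taking $\nu<4$ shows that no such method has a uniform $O(1/n)$ error under fewer than four moments.

\subsection{Symmetric methods}

The ramp makes the interval depend on the order of the observations.
For a nonrandomized method that cannot be avoided. The reason is the familiar
oscillation in binomial coverage \citep{bcd02}.

\begin{proposition}\label{prop:symmetric}
Let $L$ be a nonrandom symmetric function of the data, with value $\ell_j$ on a sample
of $j$ ones and $n-j$ zeros. Suppose that $|\ell_{\lfloor n/2\rfloor}-1/2|\le M/\sqrt n$.
For $n\ge n_0(M)$ there is $p\in[1/3,2/3]$ such that Bernoulli$(p)$ data have
$|\Pr(L\le p)-\alpha|\ge c(M)/\sqrt n$, with $c(M)>0$.
\end{proposition}
\begin{proof}
The coverage is $\sum_j\Pr(\dbin(n,p)=j)1\{\ell_j\le p\}$. At $p=\ell_{\lfloor n/2\rfloor}$
it jumps by at least $\Pr(\dbin(n,p)=\lfloor n/2\rfloor)$. That is at least a constant multiple of $n^{-1/2}$
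by the de Moivre--Laplace local limit theorem.
\end{proof}

These Bernoulli distributions have $\kappa<0$. So, at $B=\infty$ and with intervals of the usual width, no choice of exchangeable
weights and no amount of bootstrap iteration on the original data can match
Corollary~\ref{cor:uniform}.

\subsection{Multinomial weights}

One might suspect that part (b) of Theorem~\ref{thm:main} is due to Monte Carlo noise alone.
It is not. The ordinary bootstrap $t$ has the same noise and fails to be second order accurate.

\begin{proposition}\label{prop:multinomial}
Let $h=0$, fix $B<\infty$, and let $F$ be Bernoulli$(p)$ with $p$ irrational.
The multinomial bootstrap $t$, with $t^*=\pm\infty$ when $\hat\sigma^*=0$, has
$$\limsup_{n\to\infty}\sqrt n\,\bigl|\Pr(L_\alpha\le\mu)-\alpha\bigr|>0.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proofmulti}.
\end{proof}

\section{Discussion}\label{sec:discussion}

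The results can be summarized as follows.
\begin{compactenum}[a)]
\item Second order accuracy for the mean needs no smoothness in the data.
A ramp that adds about one percent to the asymptotic length gives the minimax coverage error rate under a
kurtosis bound.
\item For count data and a fixed number of resamples, beta weights are second order accurate with no ramp, while
multinomial weights can fail. This is an asymptotic advantage of beta weights, in addition to the
small sample advantages found by \cite{owen25}.
\item A uniform guarantee has a price. The interval must depend either on the order of the data or on
random numbers. The ramp must be applied in the sampling order, or some other
order unrelated to the values, and never to sorted data.
\end{compactenum}

\smallskip

We have not evaluated the constants $A$ and $C$, and the proof would give large values.
The bounds therefore do not rank the methods at sample sizes like $n\le20$.
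Choosing $h$ for such samples remains a numerical question.

\appendix

\section{Proofs}\label{sec:proofs}

The positive constants $C$, $c$ and $m$ may change from line to line. They depend only on the quantities
allowed in the statement being proved. We write $C_z$ for a factor $C(1+|z|)^m$ with $C,m\ge1$, and
$O_z(\epsilon)$ for a term bounded by $C_z\epsilon$.
We call $\epsilon$ \emph{small} if $C_z\epsilon\le1$ for a sufficiently large $C_z$.
To prove that a bounded quantity is $O_z(\epsilon)$ we may assume that $\epsilon$ is small.
Any given term $O_z(\epsilon^{a})$ with $a>0$ is then as close to zero as we please.

We use the elementary inequalities $1-\cos u\ge u^2/3$ for $|u|\le1$ and
\begin{align}\label{eq:cos}
1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b).
\end{align}
Let $\tilde v$ be the difference of two independent pseudo-counts, and put
$$\omega(u)=1-|\e(e^{\ii uv})|^2=\e(1-\cos(u\tilde v)).$$
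Then $0\le\omega(u)\le\min(u^2,1)$ and $|\omega'(u)|\le2|u|$.
A characteristic function satisfying the Cram\'er condition has modulus at most
$1-c\min(u^2,1)$ at $u$.

Fix an even real Schwartz function $\chi$ whose Fourier transform $\hat\chi$ equals $1$ on
$[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\chi_T(u)=T\chi(Tu)$.

\subsection{Technical lemmas}

The first lemma combines a standard Edgeworth expansion with a bound for nonlinear remainders.

\begin{lemma}\label{lem:linear}
Let $0<\eta\le1$ and $1\le T\le1/\eta$. Let $X=\sum_iX_i$ have independent terms with
$\sum_i\e((X_i-\e X_i)^4)\le\eta$. Suppose that the first three cumulants of $X$ are within $\eta$ of
$k_1$, $1+k_2$ and $k_3$, where $|k_j|\le\sqrt\eta$.
Suppose that the terms can be split into two groups whose sums satisfy
\begin{align}\label{eq:cfhyp}
|\e(e^{\ii sX^{(j)}})|\le e^{-c_0s^2}+\eta^2,\qquad 1\le|s|\le T,\quad j=1,2.
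\end{align}
Let $\Delta_1,\Delta_2\ge0$ with $(X^{(1)},\Delta_1)$ independent of $(X^{(2)},\Delta_2)$. Define
$$\ce(x)=\Phi(x)-\varphi(x)\bigl(k_1+k_2x/2+k_3(x^2-1)/6\bigr),$$
$d(x)=\Pr(X\le x)-\ce(x)$ and $\Pi(x)=\Pr(|X-x|\le\Delta_1+\Delta_2)$.
Then for all $x$, with $C$ depending only on $c_0>0$,
\begin{align}
|d(x)|&\le C/T,&\Pi(x)&\le C\bigl(\e(\Delta_1+\Delta_2)+1/T\bigr),\label{eq:pointwise}\\
|(d*\chi_T)(x)|&\le C\eta,&T\int_x^{x+1/T}\Pi(u)\rd u&\le C\,\e(\Delta_1+\Delta_2).\label{eq:averaged}
\end{align}
\end{lemma}
\begin{proof}
Let $f$ be the characteristic function of $X$. The Fourier--Stieltjes transform of $\ce$ is
$f_0(s)=e^{-s^2/2}(1+p(s))$ with $p(s)=k_1\ii s+k_2(\ii s)^2/2+k_3(\ii s)^3/6$.
Each $X_i$ has variance at most $\sqrt\eta$. So for $|s|\le\eta^{-1/4}$ the characteristic function
of $X_i-\e X_i$ is within $1/2$ of one, and its logarithm equals its cubic Taylor polynomial up to
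$Cs^4\e((X_i-\e X_i)^4)$. Summing over $i$,
$$f(s)=\exp\bigl(-s^2/2+p(s)+O(\eta(|s|+s^4))\bigr).$$
The real part of $p$ and the remainder are bounded on this range, so
$|f-f_0|\le C\eta(|s|+s^6)e^{-s^2/2}$ there. For $\eta^{-1/4}<|s|\le T$ we bound $f$ by~\eqref{eq:cfhyp}
and $f_0$ directly. Altogether
$$\int_{-T}^T\frac{|f(s)-f_0(s)|}{|s|}\rd s\le C\eta.$$
Fourier inversion now gives the bound on $d*\chi_T$. Esseen's smoothing inequality
\citep[Chapter 5]{petrov95} bounds $|d|$ by a constant times the sum of this integral and
$\sup|\ce'|/T$, which gives the bound on $d$.

By Esseen's concentration inequality \citep[Chapter 1]{petrov95}, an interval of length $1/T$
contains $X^{(j)}$ with probability at most $(C/T)\int_{-T}^T|\e(e^{\ii sX^{(j)}})|\rd s\le C/T$.
So for nonrandom $b\ge0$ we have $\Pr(|X^{(j)}-x|\le b)\le C(b+1/T)$, and by Fubini's theorem
$$T\int_x^{x+1/T}\Pr(|X^{(j)}-u|\le b)\rd u
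=T\int_{-b}^b\Pr\bigl(x\le X^{(j)}+u\le x+1/T\bigr)\rd u\le Cb.$$
If $|X-x|\le\Delta_1+\Delta_2$, then $|X-x|\le2\Delta_1$ or $|X-x|\le2\Delta_2$.
For the first event, condition on $(X^{(1)},\Delta_1)$ and apply the last two bounds to $X^{(2)}$ with $b=2\Delta_1$.
The second event is symmetric.
\end{proof}

The next lemma is where the ramp does its work. Many distinct, closely spaced phases cannot all be
multiples of $2\pi$.

\begin{lemma}\label{lem:ramp}
Let $I$ consist of at least $\max(2,n/3)$ consecutive indices. Let $T_0\ge2$ and
$|D|\le\sqrt n/(4T_0)$. Let the function $\rho$ and its derivative lie in $[1/4,4]$ on $[1/2,3/2]$,
and put $\phi_i=sD\rho(r_i)/\sqrt n$. Then for an absolute constant $c$ and any $\phi_0\in\real$,
\begin{align*}
\sum_{i\in I}(1-\cos\phi_i)&\ge cD^2s^2&&\text{for $|s|\le T_0$, and}\\
\sum_{i\in I}\bigl(1-\cos(\phi_i+\phi_0)\bigr)&\ge cD^2h^2T_0^2&&\text{for $T_0\le|s|\le2n$.}
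\end{align*}
\end{lemma}
\begin{proof}
In the first case $|sD|/(4\sqrt n)\le|\phi_i|\le1$, which gives the claim.
In the second we may assume that $b=h|sD|/(2n^{3/2})$ is positive.
The $\phi_i$ are monotone in $i$ with gaps between $b$ and $16b$, and $16b\le|s|/(nT_0)\le1$.
Take $j=\lfloor\min(|I|/2,1/(16b))\rfloor\ge1$. Then $jb\le|\phi_{i+j}-\phi_i|\le1$ and
$jb\ge c\min(nb,1)$. There are at least $|I|/2$ pairs $(i,i+j)$ in $I$, and each index is in at most two of
them. Applying~\eqref{eq:cos} to these pairs, the sum is at least
$$cn\min(n^2b^2,1)\ge c\min(h^2s^2D^2,n)\ge cD^2h^2T_0^2.\qedhere$$
\end{proof}

The third lemma reduces the resampling error $R(z)$ of~\eqref{eq:cond} to a trigonometric sum.
It does not need a Cram\'er condition.

\begin{lemma}\label{lem:cond}
Fix a nonconstant sample, $z\in\real$ and $\lambda\ge\lambda_4$. Let $z'=z/\sqrt{1+z^2/n}$ and
$b_i=a_i-z'(a_i^2+1/n)/2$. Suppose that the indices can be split into $I_1$ and $I_2$ with
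\begin{align}\label{eq:omegahyp}
\sum_{i\in I_j}\omega(sb_i)\ge\min\bigl(cs^2,4\log(1/\lambda)\bigr),\qquad
1\le|s|\le\frac1{C_z\lambda},\quad j=1,2.
\end{align}
Then $R(z)=O_z(\lambda)$.
\end{lemma}
\begin{proof}
Assume that $\lambda$ is small. Let $e_i=v_i-1$, $D_1=\sum_ie_ia_i^2$ and $D_2=\sum_ie_i/n$.
From the definition of $t^*$,
$$\frac{t^*}{\sqrt{1+t^{*2}/n}}=\frac{\sum_ie_ia_i}{\sqrt{(1+D_1)(1+D_2)}},$$
and $t^*<z$ exactly when this ratio is below $z'$. Next
$$0\le1+\frac{D_1+D_2}2-\sqrt{(1+D_1)(1+D_2)}
=\frac12\bigl(\sqrt{1+D_1}-\sqrt{1+D_2}\,\bigr)^2\le D_1^2+D_2^2.$$
Thus with $X=\sum_ib_ie_i$, the events $t^*<z$ and $X\le z'$ agree unless
$|X-z'|\le|z|(D_1^2+D_2^2)$. That bound is at most $\Delta_1+\Delta_2$, where
$$\Delta_j=2|z|\Bigl(\sum_{i\in I_j}e_ia_i^2\Bigr)^2+2|z|\Bigl(\sum_{i\in I_j}e_i/n\Bigr)^2,$$
and $\e(\Delta_1+\Delta_2)\le4|z|\lambda$.

Because $\sum_ia_i=0$ and $\sum_i(a_i^2+1/n)^2\le4\lambda$,
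\begin{align}\label{eq:bsums}
\sum_ib_i^2=1-z'\lambda_3+O_z(\lambda),\qquad\sum_ib_i^3=\lambda_3+O_z(\lambda),\qquad
\sum_ib_i^4=O_z(\lambda).
\end{align}
By~\eqref{eq:weights}, the first two of these are the variance and third cumulant of $X$.
Also $|\e(e^{\ii uv})|\le e^{-\omega(u)/2}$, so~\eqref{eq:omegahyp} implies~\eqref{eq:cfhyp}.
Lemma~\ref{lem:linear} applies with $(k_1,k_2,k_3)=(0,-z'\lambda_3,\lambda_3)$,
$\eta=C_z\lambda$ for a large enough $C_z$, and $T=1/\eta$. By~\eqref{eq:pointwise},
$$\prs(t^*<z)=\ce(z')+O_z(\lambda)=\Phi(z')+\lambda_3q(z')\varphi(z')+O_z(\lambda).$$
Finally $|z'-z|\le|z|^3/(2n)=O_z(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}\label{sec:proofcond}

We verify~\eqref{eq:omegahyp} for $\lambda=\lambda_4$, assumed small.
By~\eqref{eq:bsums}, $\sum_ib_i^2\ge5/6$, $\sum_ib_i^4\le\sqrt\lambda$ and $\max_ib_i^2\le1/6$.
We can therefore split the indices so that each part has $\sum_{I_j}b_i^2\ge1/3$.
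With $u=\min(s^2,\lambda^{-1/2}/6)$, the Cram\'er condition on $v$ gives
$$\sum_{i\in I_j}\omega(sb_i)\ge c\sum_{i\in I_j}\min(ub_i^2,1)
\ge c\sum_{i\in I_j}(ub_i^2-u^2b_i^4)\ge\frac{cu}6.$$
For small $\lambda$ this implies~\eqref{eq:omegahyp}, and Lemma~\ref{lem:cond} completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We may assume that $\delta$ is below a suitable constant. By~\eqref{eq:deltabounds},
$1/n\le2\delta$, so $n$ is then large. Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and let $I_2$ hold the other indices.

\paragraph{Step 1: truncation.}
Let $N=\sum_ir_i^2\in[n,13n/12]$, $y_i=r_i\xi_i1\{|\xi_i|\le\sqrt n\}/\sqrt N$ and
$S_j=\sum_iy_i^j$. The $y_i$ are independent with $|y_i|\le3/2$. From~\eqref{eq:delta}, we have
$n\Pr(|\xi|>\sqrt n)\le\delta$ and
\begin{align}\label{eq:ymoments}
|\e(y_i)|\le\frac{2\delta}n,\qquad(1-\delta)\frac{r_i^2}N\le\e(y_i^2)\le\frac{r_i^2}N,\qquad\e(S_4)\le6\delta.
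\end{align}
All nonlinear terms will be bounded by
$$\Delta=\delta+S_4+(S_2-1)^2+\frac{S_1^2}n+\frac1n\Bigl(\sum_ir_iy_i\Bigr)^2.$$
We have $\Delta\le\Delta_1+\Delta_2$ for
$$\Delta_j=\delta+\sum_{I_j}y_i^4+2\Bigl(\sum_{I_j}\Bigl(y_i^2-\frac{r_i^2}N\Bigr)\Bigr)^2
+\frac2n\Bigl(\sum_{I_j}y_i\Bigr)^2+\frac2n\Bigl(\sum_{I_j}r_iy_i\Bigr)^2,$$
and $\e(\Delta_j)\le C\delta$ by~\eqref{eq:ymoments}.

Let $\cg_0$ be the event that $\max_i|\xi_i|\le\sqrt n$ and $\Delta\le\epsilon_0$, for a sufficiently small constant
$\epsilon_0$. By Markov's inequality $\Pr(\cg_0^c)\le C\delta$.
Put $\theta=\sqrt NS_1/n$ and $V=\sum_i(y_i-r_iS_1/n)^2$. On $\cg_0$ we have
$\hat\mu-\mu=\sigma\theta$ and $n\hat\sigma^2=\sigma^2NV$, so
\begin{align}\label{eq:ai}
\tilde t=\frac{S_1}{\sqrt V}\qquad\text{and}\qquad
a_i=\frac{y_i-r_iS_1/n}{\sqrt V}=\frac{r_i(\xi_i-\theta)}{\sqrt{NV}}.
\end{align}
Expanding the powers, and using $|S_1|/n\le2\Delta$, $S_1^2\le n$ and $S_3^2\le S_2S_4\le2\Delta$, we find on $\cg_0$ that
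\begin{align}\label{eq:approx}
V=S_2+O(\Delta),\qquad\lambda_3=S_3+O(\Delta),\qquad\lambda_4\le C(S_4+\delta).
\end{align}
In particular $|\theta|\le1$ and $S_2,V\in[1/2,2]$ there.

\paragraph{Step 2: two trigonometric sums.}
In cases (a) and (b) let $M=3\sqrt{n\delta}$. Then $\e(\xi^2;|\xi|>M)\le1/9$ by~\eqref{eq:delta}.
In case (c) let $M\ge1$ be a constant so large that the same inequality holds and the distribution of $\xi$
given $|\xi|\le M$ satisfies the Cram\'er condition. In all cases $1\le M\le C\sqrt{n\delta}\le\sqrt n$.
For an independent copy $\xi'$ of $\xi$ and any real $\theta$,
\begin{align}\label{eq:spread}
4\,\e\bigl((\xi-\theta)^2;|\xi|\le M\bigr)\ge\e\bigl((\xi-\xi')^2;|\xi|,|\xi'|\le M\bigr)
\ge2-8\,\e(\xi^2;|\xi|>M)\ge1.
\end{align}

Take any $z$ for which $\delta$ is small, and let $I$ be $I_1$ or $I_2$. With
$g(y)=y-zy^2/2+q(z)y^3$, define
$$\Sigma_1=\sum_{i\in I}\bigl(1-|\e(e^{\ii sg(y_i)})|^2\bigr).$$
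For the second sum, treat $\theta\in[-1,1]$ and $V\in[1/2,2]$ as nonrandom parameters. Define $a_i$ by the
last expression in~\eqref{eq:ai}, let $b_i=a_i-z(a_i^2+1/n)/2$, and put
$$Q=Q(s,z,\theta,V)=\sum_{i\in I}1\{|\xi_i|\le M\}\,\omega(sb_i)\qquad\text{and}\qquad\Sigma_2=\e(Q).$$
Let $T_0=c_1\sqrt n/M$ for a sufficiently small constant $c_1$. Note that $T_0\ge c/\sqrt\delta\ge2$. We claim that for $l=1,2$,
\begin{align}
\Sigma_l&\ge cs^2&&\text{for $|s|\le T_0$, in all cases,}\label{eq:low}\\
\Sigma_l&\ge120\log(1/\delta)&&\text{for $T_0\le|s|\le1/(C_z\delta)$, in cases (a) and (c).}\label{eq:high}
\end{align}

To see this, write $\Sigma_1=\e\sum_I(1-\cos\phi_i)$, where $\phi_i$ is the difference between two independent
copies of $sg(y_i)$, formed from the same pair $(\xi,\xi')$ for every $i$.
Keep only the event $|\xi|,|\xi'|\le M$. There $\phi_i=sD\rho(r_i)/\sqrt n$ with
$$D=\xi-\xi'\quad\text{and}\quad
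\rho(r)=\sqrt{\frac nN}\Bigl(r-\frac{zr^2(\xi+\xi')}{2\sqrt N}
+\frac{q(z)r^3(\xi^2+\xi\xi'+\xi'^2)}N\Bigr).$$
For $\Sigma_2$, use the same $(\xi,\tilde v)$ for every $i$. Keep only the event that $|\xi|\le M$ and
$1/K\le|\tilde v|\le K$, where $K$ is chosen so that $\e(\tilde v^2;1/K\le|\tilde v|\le K)\ge1$.
The phase $s\tilde vb_i$ is $sD\rho(r_i)/\sqrt n+\phi_0$ with
$$D=\frac{\tilde v(\xi-\theta)}{\sqrt V},\qquad
\rho(r)=\sqrt{\frac nN}\Bigl(r-\frac{zr^2(\xi-\theta)}{2\sqrt{NV}}\Bigr)\qquad\text{and}\qquad
\phi_0=-\frac{sz\tilde v}{2n}.$$
For both sums, the nonlinear coefficients of $\rho$ are $O_z(\sqrt\delta)$ and $|D|\le CM$.
So Lemma~\ref{lem:ramp} applies on the retained event. By~\eqref{eq:spread}, the integral of $D^2$ over that event is at least $1/8$.

The first part of the lemma gives~\eqref{eq:low}. For $\Sigma_2$ we first remove $\phi_0$
by~\eqref{eq:cos}, which loses a factor of two and a negligible term $Cs^2z^2/n$.
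In case (a), the second part of the lemma gives $\Sigma_l\ge ch^2/\delta\ge cA\log(1/\delta)$,
which is~\eqref{eq:high} for large enough $A$.
In case (c), for $|s|\ge T_0$ each phase has the form $u\xi+u'+O_z(|s|/n)$, where $u$ and $u'$ do not involve
$\xi$ and $|u|\ge c$. By the choice of $M$, $\e(1-\cos(u\xi+u');|\xi|\le M)\ge c$ for all such
$u$ and $u'$. The term $O_z(|s|/n)$ is negligible when $C_z$ in~\eqref{eq:high} is large enough.
Hence $\Sigma_l\ge cn\ge c/(2\delta)$, and~\eqref{eq:high} follows.

\paragraph{Step 3: the resampling distribution.}
We claim that there is an event $\cg\subseteq\cg_0$ with $\Pr(\cg^c)\le C\delta$ on which
\begin{align}\label{eq:Rbound}
R(z)\le C_z(S_4+\delta)\qquad\text{for all $z\in\real$.}
\end{align}
In case (b) this follows from Theorem~\ref{thm:cond} and~\eqref{eq:approx}, with $\cg=\cg_0$.

In cases (a) and (c), consider the two sets of parameters $(s,z,\theta,V)$ covered by~\eqref{eq:low}, with $|s|\ge1$, and
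by~\eqref{eq:high}. We restrict both to $|s|\le1/\delta$, and $|z|\le1/\delta$ holds because $\delta$ is small.
Each set has a $\delta^3$-net of at most $C\delta^{-14}$ points.
When $|\xi_i|\le M$, the number $b_i$ and its partial derivatives in $z$, $\theta$ and $V$ are bounded by
$C(1+|\xi_i|)/\sqrt n\le C\sqrt\delta$.
So the independent nonnegative terms of $Q$ are at most $\tau=Cs^2\delta$ on the first set, and at most $\tau=1$ on the second.
Chernoff's bound gives
$$\Pr(Q\le\Sigma_2/2)\le\exp(-\Sigma_2/(8\tau))\le\delta^{15}$$
on both sets. Let $\cg$ be the part of $\cg_0$ where $Q>\Sigma_2/2$ at every net point, for both choices of $I$.
Then $\Pr(\cg^c)\le C\delta$.

On $\cg_0$ we have $\sum_i\xi_i^2\le Cn$. Using $|\omega'(u)|\le2|u|$, the partial derivatives of $Q$ are then
at most $C\delta^{-2}$. Moving to the nearest net point changes $Q$ by at most $C\delta$. Therefore, on $\cg$,
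$$Q\ge\min\bigl(cs^2,4\log(1/\delta)\bigr),\qquad1\le|s|\le1/(C_z\delta),$$
simultaneously for all the parameters. We may now substitute the random $\theta$ and $V$ of Step~1, and $z'$ for $z$.
This gives~\eqref{eq:omegahyp} with $\lambda=\lambda_4+\delta$, and Lemma~\ref{lem:cond} yields~\eqref{eq:Rbound}.
For $z$ such that $\delta$ is not small, \eqref{eq:Rbound} is trivial.

\paragraph{Step 4: the coverage probability.}
Let $P=\prs(t^*<\tilde t\,)$. For finite $B$, let $\zeta$ be the $k$'th smallest of $B$ independent
$\dnorm(0,1)$ variables, independent of the data. We have $L_\alpha\le\mu$ exactly when fewer than $k$ resampled
values are below $\tilde t$. Given the data, this has probability $\Psi(P)$, where
\begin{align}\label{eq:Psi}
\Psi(u)=\Pr(\dbin(B,u)<k)=\Pr(\Phi(\zeta)>u).
\end{align}
Also $\e(\Phi(\zeta))=k/(B+1)=\alpha$. Markov's inequality gives $\Pr(\zeta\le z)\le\Phi(z)/\alpha$ and
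$\Pr(\zeta>z)\le(1-\Phi(z))/(1-\alpha)$, so every moment of $\zeta$ is bounded uniformly in $B$.
For $B=\infty$, the coverage indicator lies between $1\{P<\alpha\}$ and $1\{P\le\alpha\}$, and we let $\Psi(P)$
be either one.

Let $z_\alpha=\Phi^{-1}(\alpha)$. Uniformly in $B$,
\begin{align}\label{eq:lip}
|\Psi(u)-\Psi(\Phi(z))|\le C|u-\Phi(z)|\qquad\text{for $0\le u\le1$ and $|z-z_\alpha|>1$.}
\end{align}
For $B=\infty$ this is clear. For finite $B$ it holds because $0\le\Psi\le1$ and
$|\Psi'(u)|=B\Pr(\dbin(B-1,u)=k-1)$ is bounded outside any neighborhood of $\alpha$, by Chebyshev's inequality.

We use the monotone cubic transformation of \cite{hall92},
$$\Gamma(t)=t+\lambda_3q(t)+\lambda_3^2t^3/27,\qquad\text{with}\qquad\Gamma'(t)=(1+\lambda_3t/3)^2.$$
Let $Z=\Gamma(\tilde t\,)$. By~\eqref{eq:Rbound}, Taylor's theorem and $\lambda_3^2\le\lambda_4$, on $\cg$ we have
\begin{align}\label{eq:PZ}
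|P-\Phi(Z)|\le C(1+|S_1|)^m(S_4+\delta).
\end{align}
The right side has mean $O(\delta)$. Indeed $|S_1|\le|S_1-y_i|+3/2$, and $S_1-y_i$ is independent of $y_i^4$
with moments that are bounded by Rosenthal's inequality and~\eqref{eq:ymoments}.

On $\cg$, let $Y$ be the point of $[Z-C_0\Delta,Z+C_0\Delta]$ nearest to $\Phi^{-1}(P)$, for a large constant $C_0$.
Let $Y=0$ off $\cg$. If $|Z-z_\alpha|\le1$ and $\epsilon_0$ is small enough, then $|\tilde t|\le|z_\alpha|+2$ by monotonicity of
$\Gamma$. In that case~\eqref{eq:PZ} gives $|P-\Phi(Z)|\le C\Delta$, and so $Y=\Phi^{-1}(P)$ when $C_0$ is large enough.
If $|Z-z_\alpha|>1$, then we use the fact that $\Phi(Y)$ lies between $P$ and $\Phi(Z)$. Since $\Psi$ is monotone,
\eqref{eq:lip} gives $|\Psi(P)-\Psi(\Phi(Y))|\le C|P-\Phi(Z)|$.

Let $H(z)=\Pr(Y\le z)-\Phi(z)$. Taking expectations, for finite $B$ we have shown that
\begin{align}\label{eq:reduction}
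\Pr(L_\alpha\le\mu)-\alpha=\e(H(\zeta))+O(\delta).
\end{align}
For $B=\infty$, the coverage error is within $O(\delta)$ of the interval $[H(z_\alpha-),H(z_\alpha)]$.

\paragraph{Step 5: linearization.}
For $z\in\real$ define the sum of independent terms
$$X_z=\sum_i\Bigl(g(y_i)+\frac z{2n}\Bigr)=S_1-\frac z2(S_2-1)+q(z)S_3.$$
Suppose that $\cg$ holds and that $\Delta$ is small. This fails with probability $O_z(\delta)$.
For $t_z=z-\lambda_3q(z)$ we have $\Gamma(t_z)=z+O_z(\Delta)$, and $\Gamma'\ge1/2$ on $[t_z-1,t_z+1]$.
So $Y-z$ has the same sign as $\tilde t-t_z$ once $|\tilde t-t_z|>C_z\Delta$. By~\eqref{eq:approx},
$$\sqrt V(\tilde t-t_z)=S_1-z\sqrt V+q(z)\lambda_3\sqrt V=X_z-z+O_z(\Delta).$$
Hence $Y-z$ has the same sign as $X_z-z$ once $|X_z-z|>C_z\Delta$.

Now apply this with $z+u$ in place of $z$. On $\cg$,
$$|X_{z+u}-X_z|\le C_{|z|+|u|}|u|\sqrt\Delta\le C_{|z|+|u|}(\Delta+u^2).$$
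It follows that for all $z$ and $u$,
\begin{multline}\label{eq:sandwich}
\bigl|\Pr(Y\le z+u)-\Pr(X_z\le z+u)\bigr|\\
\le C_{|z|+|u|}\delta+\Pr\bigl(|X_z-z-u|\le C_{|z|+|u|}(\Delta+u^2)\bigr).
\end{multline}

Let $\gamma_n=\e(S_3)$, so that $\gamma_n^2\le6\delta$. On $|y|\le3/2$ we have $g(y)^2=y^2-zy^3+O_z(y^4)$,
$g(y)^3=y^3+O_z(y^4)$ and $g(y)^4=O_z(y^4)$. Both $\e(g(y_i))$ and $\e(g(y_i)^2)$ are $O_z(1/n)$.
So by~\eqref{eq:ymoments}, $X_z$ meets the moment conditions of Lemma~\ref{lem:linear} with
$\eta=C_z\delta$ and
$$(k_1,k_2,k_3)=\gamma_n\,(q(z),-z,1).$$
Call the resulting expansion $\ce_z$. The skewness terms cancel at $z$, because
$q(z)-z^2/2+(z^2-1)/6=0$. Therefore
\begin{align}\label{eq:cancel}
|\ce_z(z+u)-\Phi(z+u)|\le C_z\sqrt\delta\,|u|.
\end{align}
The characteristic function of each half of $X_z$ has modulus at most $e^{-\Sigma_1/2}$.
So when $\delta$ is small, \eqref{eq:low} and~\eqref{eq:high} give~\eqref{eq:cfhyp} with $T=1/\eta$ in cases (a) and (c),
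after enlarging the factor $C_z$ in $\eta$. In case (b), \eqref{eq:low} gives it with $T=T_0=c_1/(3\sqrt\delta)\le1/\eta$.

\paragraph{Step 6: cases (a) and (c).}
Take $u=0$ in~\eqref{eq:sandwich} and~\eqref{eq:cancel}, and apply~\eqref{eq:pointwise} with $C_z\Delta_j$ in place of
$\Delta_j$. This gives $|H(z)|\le C_z\delta$ when $\delta$ is small, and hence for all $z$.
The theorem follows from~\eqref{eq:reduction}, its version for $B=\infty$, and the moment bounds on $\zeta$.

\paragraph{Step 7: case (b).}
Here $T=T_0$ does not depend on $z$. We first show that
\begin{align}\label{eq:smoothH}
|(H*\chi_T)(z)|\le C_z\delta.
\end{align}
We may assume that $\delta$ is small. Write $H(z+u)$ as
\begin{multline*}
\bigl(\Pr(Y\le z+u)-\Pr(X_z\le z+u)\bigr)\\
+\bigl(\Pr(X_z\le z+u)-\ce_z(z+u)\bigr)+\bigl(\ce_z(z+u)-\Phi(z+u)\bigr)
\end{multline*}
and integrate against $\chi_T(u)$. The second term contributes $O_z(\delta)$ by~\eqref{eq:averaged}.
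The third contributes $O_z(\sqrt\delta/T)=O_z(\delta)$ by~\eqref{eq:cancel}.
For the first, let $u\in[j/T,(j+1)/T]$ for an integer $j$. Then $|u|\le1+|j|$ and
$u^2\le C(1+|j|)^2\Delta$. By~\eqref{eq:sandwich} and~\eqref{eq:averaged}, the absolute value of the first term has average at most
$C_z(1+|j|)^m\delta$ over that interval. On the same interval $|\chi_T|\le CT(1+|j|)^{-m-2}$.
Summing over $j$ proves~\eqref{eq:smoothH}.

The mean of a Gaussian sample is independent of its residuals. Hence $\zeta$ is the sum of an $\dnorm(0,1/B)$
variable and an independent variable. Since $|H|\le1$,
$$\bigl|\e(H(\zeta))-\e((H*\chi_T)(\zeta))\bigr|\le\|\varphi-\varphi*\chi_U\|_1,\qquad\text{where $U=T/\sqrt B$.}$$
Condition (b) gives $U^2\ge cA\log(1/\delta)\ge1$.
The Fourier transform of $\varphi-\varphi*\chi_U$ is $e^{-s^2/2}(1-\hat\chi(s/U))$, which vanishes for $|s|\le U/2$.
It and its derivative have $L^2$ norms at most $Ce^{-U^2/16}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the
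$L^1$ norm above has a bound of the same form, and this is $O(\delta)$ for large enough $A$.
Together with~\eqref{eq:smoothH} and~\eqref{eq:reduction}, that completes the proof.

\subsection{Proof of Proposition~\ref{prop:multinomial}}\label{sec:proofmulti}

Let $S=\sum_ix_i$, $\varsigma=\sqrt{np(1-p)}$ and $\saw(u)=\lfloor u\rfloor-u+1/2$.
We use the binomial expansion \citep[Chapter VII]{usp37}
\begin{align}\label{eq:usp}
\Pr(S\le np+\varsigma x)=\Phi(x)+\frac{\varphi(x)}\varsigma
\Bigl(\frac{(1-2p)(1-x^2)}6+\saw(np+\varsigma x)\Bigr)+O\Bigl(\frac1n\Bigr),
\end{align}
which holds uniformly for $x\in\real$ and $p$ in compact subsets of $(0,1)$.

Let $X=(S-np)/\varsigma$. We work on the event $|X|\le\log n$, which fails with probability $O(1/n)$, and we let
$\tilde O$ hide powers of $\log n$. There
$$\tilde t=X-\frac{(1-2p)X^2}{2\varsigma}+\tilde O(1/n),\qquad
\lambda_3=\frac{1-2p}\varsigma+\tilde O(1/n)\qquad\text{and}\qquad\lambda_4=O(1/n).$$
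Let $P_0$ and $P_1$ be the values of $\prs(t^*<\tilde t\,)$ for beta and multinomial weights. By Theorem~\ref{thm:cond},
$$P_0=\Phi(X)+\frac{(1-2p)(1-X^2)\varphi(X)}{6\varsigma}+\tilde O(1/n).$$

For multinomial weights, let $S^*\sim\dbin(n,S/n)$ be the resampled total, and put $\hat\varsigma=\sqrt{S(1-S/n)}$ and
$X^*=(S^*-S)/\hat\varsigma$. Then $t^*=(S^*-S)/\sqrt{S^*(1-S^*/n)}$ is increasing in $S^*\in[0,n]$.
For $|X^*|\le2\log n$ it equals $X^*-(1-2p)X^{*2}/(2\varsigma)+\tilde O(1/n)$.
So $t^*<\tilde t$ exactly when $X^*$ is at most a threshold of the form $X+\tilde O(1/n)$.
Since $\hat\varsigma=\varsigma+(1-2p)X/2+\tilde O(n^{-1/2})$, the corresponding threshold for $S^*$ is
$$2S-np+(1-2p)X^2/2+\tilde O(n^{-1/2}).$$
Applying~\eqref{eq:usp} to $S^*$, and noting that $2S$ is an integer, we get
$$\varsigma(P_1-P_0)=\varphi(X)\,\saw\bigl(-np+(1-2p)X^2/2+o(1)\bigr)+o(1),$$
uniformly on our event.

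The function $\Psi$ of~\eqref{eq:Psi} is a fixed polynomial with $\Psi'<0$ on $(0,1)$, and
$\e(\Psi(P_0))=\alpha+O(1/n)$ by Corollary~\ref{cor:uniform}.
Because $p$ is irrational, for any $\tau$ there is a subsequence on which $-np\to\tau$ modulo one.
Let $G\sim\dnorm(0,1)$. As $(1-2p)G^2$ has a density, the central limit theorem shows that on this subsequence the multinomial method has
$$\varsigma\bigl(\Pr(L_\alpha\le\mu)-\alpha\bigr)\to
J(\tau):=\e\Bigl(\Psi'(\Phi(G))\,\varphi(G)\,\saw\bigl(\tau+(1-2p)G^2/2\bigr)\Bigr).$$
Write $J(\tau)=-\int\saw(\tau+u)\rd\Lambda(u)$, where $\Lambda$ is the distribution of $(1-2p)G^2/2$ modulo one,
weighted by $|\Psi'(\Phi(G))|\varphi(G)$. The Fourier coefficients of $\saw$ are nonzero at every nonzero frequency.
So if $J$ vanished identically, then $\Lambda$ would be a multiple of Lebesgue measure.
That is impossible, because $\Lambda([-\epsilon,\epsilon])\ge c\sqrt\epsilon$ as $\epsilon\to0$.
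Hence $J(\tau)\ne0$ for some $\tau$, as required.

\end{document}
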